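# A Phase Transition for Reflected Anchored Langevin Algorithms at Density Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected anchored Langevin dynamics crosses a low density bottleneck at a rate that does not depend on its depth. We determine when its discretization, reflected anchored Langevin Monte Carlo (RALMC), inherits this property. Suppose that the target density decays like the $p$-th power of the distance to an interior hypersurface, down to an arbitrarily small floor. In every dimension there is a transition at $p=2$. Uniformly in the floor, the number of iterations needed for 1-Wasserstein accuracy $\varepsilon$ is $\widetilde\Theta(\varepsilon^{-p(2+p)/(2-p)})$ for $1<p<2$, and $\exp(\Theta(1/\varepsilon))$ for $p=2$. For $p>2$ no uniform bound exists: at fixed accuracy, the complexity is proportional to the exponential of the barrier height. Without a floor, the bias for $p>2$ survives as the stepsize tends to zero, and on an interval we identify the incorrect limit. For the density proportional to $x^2$ on $[-1,1]$, the complexity is $e^{1/(4\varepsilon)}$ up to a logarithmic factor.

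## 1 Introduction

Consider the task of *sampling* from
$$\pi(x)\propto e^{-U(x)},\qquad x\in\mathcal C,$$
where $\mathcal C\subset\mathbb R^d$ is a convex body. *Projected Langevin Monte Carlo* (PLMC) [BEL18] discretizes the reflected Langevin diffusion, which is slow when a region of low density separates the target into several parts. A classical remedy is to speed up the diffusion where the density is small [RS02]. [ERY24] analyzed the driftless diffusion with variance proportional to $e^U$ and showed, in a one dimensional example, that its exit times avoid the exponential dependence on the barrier. [GNZZ25] introduced anchored Langevin algorithms, which combine such a time change with a smooth *reference potential* $U_0$.

Recently, Tu, Wang, Wang, Zhang and Zhu [TWW+26] introduced *reflected anchored Langevin dynamics* (RALD) and its discretization RALMC:
$$x_{k+1}=\mathcal P_{\mathcal C}\Big(x_k-\eta\,a(x_k)\nabla U_0(x_k)+\sqrt{2\eta\,a(x_k)}\,\xi_{k+1}\Big),\qquad a:=e^{U-U_0}.\tag{1.1}$$
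Here $\mathcal P_{\mathcal C}$ is the Euclidean projection and the $\xi_k$ are independent standard Gaussian vectors. For constant $U_0$, their Corollary 20 gives 2-Wasserstein accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\varepsilon^{-4})$ iterations, with a constant that depends on $\sup a$, and hence on the barrier. Their Section 2.5 shows that $a$ cancels the target density in the Dirichlet form, and that RALMC has a one step crossing advantage over PLMC. It leaves the comparison of global mixing times open. It is therefore natural to ask whether the barrier can be removed from the iteration complexity.

The closest earlier results concern scalar random walks. [AKLU20, Lemma 2.18] shows that Euler type schemes started exactly at a singularity $|x|^{-p/2}$ of the diffusion coefficient fail to converge as processes when $p\ge2$. That result concerns a particular starting point rather than invariant laws, and we will see that the invariant laws do converge at $p=2$. [IPP21] proves that a random walk restarted near the origin by jumps of infinite mean converges to a Brownian motion that leaves zero by jumps. The same mechanism drives our case $p>2$, although here the discretization itself produces the heavy tails. Our upper bounds use the Poisson equation method (see [MST10]) and the density estimates of [LM10].

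In this paper, we study targets with $e^{-U}\asymp(\operatorname{dist}(\cdot,\Gamma)\vee\delta)^p$, where $\Gamma$ is a hypersurface. The barrier height is $p\log(1/\delta)+\mathcal O(1)$. We obtain the following results.

- We determine the worst case over $\delta>0$ of the stationary bias (Theorem 6) and of the iteration complexity (Theorem 8), both in $\mathcal W_1$. The results hold in every dimension and for all references that are bounded in $C^2$. The stepsize may be tuned to the target.

| Order | Stationary bias | Iterations |
|---|---|---|
| $1<p<2$ | $\Theta\big(\eta^{\frac{2-p}{p(2+p)}}\big)$ | $\widetilde\Theta\big(\varepsilon^{-\frac{p(2+p)}{2-p}}\big)$ |
| $p=2$ | $\Theta(1/\log(1/\eta))$ | $\exp(\Theta(1/\varepsilon))$ |
| $p>2$ | $\Theta(1)$ | unbounded, $\Theta(\delta^{-p})$ at fixed $\varepsilon$ |

- On an interval, with $\delta=0$ and constant reference, we compute the leading term of the bias for $p\ge2$ (Theorem 9). For $p>2$, the invariant laws converge to the law proportional to $|x|^{1-2/p}\pi(x)$.

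- For $1<p\le2$, we give targets on which the global advantage of RALMC over PLMC is unbounded (Proposition 11).

### Notations

We write $\mu(f)=\int f\,d\mu$, and $\mathbb B(z,r)$ for a Euclidean ball. $\mathrm{TV}$ is the total variation distance, and $\mathcal W_1,\mathcal W_2$ are the Wasserstein distances. Since
$$\mathcal W_1\le\mathcal W_2\le(\operatorname{diam}(\mathcal C)\,\mathcal W_1)^{1/2},$$
all our lower bounds hold unchanged in $\mathcal W_2$. The complexity upper bounds hold in $\mathcal W_2$ with $\varepsilon$ replaced by a multiple of $\varepsilon^2$.

The positive constants $c,C,\eta_0,\varepsilon_0$, and those implied by $\asymp$ and $\mathcal O$, depend only on the data $\mathcal C,\Gamma,p,L$ below. They never depend on $\delta$ or $\eta$.

## 2 Main Results

We work under two assumptions.

**Assumption 1.** The set $\mathcal C$ is compact and convex, with nonempty interior and $C^3$ boundary. The nonempty compact set $\Gamma\subset\operatorname{int}\mathcal C$ is the boundary of an open subset of $\mathbb R^d$ of class $C^3$.

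For $d=1$, $\Gamma$ is any nonempty finite set of interior points. Write $\rho:=\operatorname{dist}(\cdot,\Gamma)$ and $\Gamma_u:=\{\rho\le u\}$.

**Assumption 2.** For some $p>1$, $L\ge1$ and $\delta\in[0,1]$, the function $w:=e^{-U}$ and the reference satisfy, on $\mathcal C$,
$$L^{-1}(\rho\vee\delta)^p\le w\le L(\rho\vee\delta)^p,\qquad \operatorname{Lip}(w)\le L,\qquad \|U_0\|_{C^2}\le L.$$

For $\delta>0$ and constant $U_0$, these targets are covered by [TWW+26, Theorem 19 and Corollary 20], with $\sup a\asymp\delta^{-p}$. For $\delta=0$ we use the state space $\mathcal C\setminus\Gamma$, which the chain almost surely never leaves.

The case $p=2$ describes the square of a smooth function near a regular zero set. One example is the hydrogen $2s$ density $(2-\|x\|)^2e^{-\|x\|}$, restricted to a centered ball of radius larger than $2$.

### 2.1 Continuous time analysis

The diffusion shows no transition in $p$. Under the time normalization of [TWW+26, Section 2.5], the Dirichlet form of RALD is
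$$\int_{\mathcal C}\|\nabla f\|^2e^{-U_0}dx\Big/\int_{\mathcal C}e^{-U_0}dx.$$
The density of $\pi$ is at most $C$. The Poincaré inequality for Lebesgue measure on $\mathcal C$ therefore gives a spectral gap of at least $c$, for every $\delta>0$.

In contrast, the ordinary reflected Langevin diffusion has gap at most $C\delta^{p-1}$ for small $\delta$. To see this, test its Dirichlet form with a function that passes linearly from $-1$ to $1$ across $\Gamma_\delta$.

### 2.2 Discrete time analysis

With $\xi\sim\mathcal N(0,I_d)$, set
$$s:=\sqrt{2\eta a},\qquad \hat s:=s\wedge1,\qquad Y_x:=x-\tfrac12s(x)^2\nabla U_0(x)+s(x)\xi .$$
The kernel of (1.1) is $Q\phi(x)=\mathbb E\,\phi(\mathcal P_{\mathcal C}Y_x)$.

For fixed $\eta$, the bound $s\ge c\sqrt\eta$ gives $\inf_xQ(x,\partial\mathcal C)>0$. From boundary points, $Q$ dominates a fixed positive multiple of Lebesgue measure on $\mathcal C$. By Doeblin's theorem, the chain has a unique invariant law $\pi_\eta$ and converges to it from every initial law.

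When $\delta$ is small, a step becomes comparable to the distance from $\Gamma$ at the scale
$$\ell:=\eta^{1/(2+p)}.$$
Define the *unresolved layer* by $B:=\Gamma_\ell$ if $\delta\le\ell$, and $B:=\emptyset$ otherwise. Then $s\ge c\ell$ on $B$ and $s\le C\ell$ off $B$.

For $\delta\le\ell$ and $\eta\le1$, put
$$u_*:=\delta\vee\eta^{1/p},\qquad v(u):=\sqrt\eta\,(u\vee u_*)^{-p/2},\qquad I_j:=\frac1\ell\int_0^\ell v(u)^j\,du,\qquad \beta:=\frac{I_2}{I_1}.$$
Then $\hat s\asymp v(\rho)$ and $\ell\le I_1\le1$. For $\delta>\ell$, put $\beta:=0$. When $\delta\le\ell$, integration gives
$$\ell I_2\asymp\eta u_*^{1-p},\qquad
\ell I_1\asymp\sqrt\eta\times\begin{cases}\ell^{1-p/2},&p<2,\\ 1+\log(\ell/u_*),&p=2,\\ u_*^{1-p/2},&p>2.\end{cases}\tag{2.1}$$
In each case, the resulting expression for $\beta$ is nonincreasing in $u_*$. Define
$$b_p(\eta):=\begin{cases}\eta^{\frac{2-p}{p(2+p)}},&p<2,\\ 1/\log(1/\eta),&p=2,\\ 1,&p>2,\end{cases}\qquad\qquad\theta:=\max\Big\{\frac12,\frac{2-p}p\Big\}<1.$$
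For small $\eta$, we obtain
$$\beta+\ell^\theta\le Cb_p(\eta),\qquad \beta\le\sqrt{\eta\delta^{-p}},\qquad\text{and}\qquad\beta\asymp b_p(\eta)\ \text{ if }\delta^p\le\eta.\tag{2.2}$$

The role of $\beta$ can be described informally as follows. The chain lands almost uniformly across $B$, so a visit to $B$ produces a jump of mean length about $I_1$. These jumps must balance a flow toward $\Gamma$ of order $\eta$ per step, which forces $\pi_\eta(B)\asymp\eta/I_1$. If $\delta^p\le\eta$, a fraction of order $I_2$ of the jumps has length of order one. Thus the chain makes about $\beta$ long jumps per unit of diffusion time, while the diffusion makes none.

The next two lemmas begin the rigorous argument. We say that a probability measure $\mu$ has *defect* $\tau$ if $\mathrm{TV}(\mu Q,\mu)\le\tau$. This covers both $\pi_\eta$ and time averages of the chain. Write
$$M:=\mu(B),\qquad \tau':=\tau+\eta^2,\qquad n:=(\rho/\ell)^{1+p/2}.$$

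**Lemma 3 (Equidistribution across the layer).** *Let $\eta\le\eta_0$ and $\delta\le\ell$, and let $\mu$ have defect $\tau\le\eta$. For $\kappa>0$, $0<u\le\ell$ and $j=1,2$,*
$$\mu(e^{-\kappa n^2})\le C_\kappa(M+\tau'),\tag{2.3}$$
$$c\,\frac u\ell\,(M-3\tau')\le\mu Q(\Gamma_u\setminus\Gamma_{u/2})\le\mu Q(\Gamma_u)\le C\,\frac u\ell\,(M+\tau'),\tag{2.4}$$
$$cI_j(M-3\tau')\le\mu Q(\hat s^{\,j}\mathbf 1_B)\le CI_j(M+\tau').\tag{2.5}$$

*Proof.* See Appendix A.2. ∎

**Lemma 4 (Balance estimates).** *Let $\eta\le\eta_0$, and let $\mu$ have defect $\tau\le\eta$. Then*
$$\mu(\hat s^2)+\mu(\hat s\mathbf 1_B)+\int_{\mathcal C\setminus B}\mathbb E\operatorname{dist}(Y_x,\mathcal C)\,\mu(dx)\le C\eta.\tag{2.6}$$
*If $\delta\le\ell$, then also*
$$M+\tau'\le C\eta/I_1.\tag{2.7}$$

*Proof.* See Appendix A.3. ∎

Inserting these estimates into a Poisson equation bounds the distance to the target.

**Proposition 5.** *Under the hypotheses of Lemma 4,*
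$$\mathcal W_1(\mu,\pi)\le C(\beta+\ell^\theta+\tau/\eta).$$

*Proof.* See Appendix A.4. ∎

Our first main result shows that this bound is attained whenever the stepsize does not resolve the floor of the density.

**Theorem 6 (Stationary bias).** *For $\eta\le\eta_0$, we have $\mathcal W_1(\pi_\eta,\pi)\le Cb_p(\eta)$. If $\delta^p\le\eta\le\eta_0$, then*
$$c\,b_p(\eta)\le\mathcal W_1(\pi_\eta,\pi)\le C\,b_p(\eta).$$
*For $\eta>\eta_0$, we have $\mathcal W_1(\pi_\eta,\pi)\ge c$.*

*Proof.* See Appendix A.5. ∎

To pass from bias to complexity, we need a mixing estimate that is uniform in $\delta$.

**Lemma 7 (Uniform mixing).** *There is a constant $\varepsilon_1>0$ such that, if $\eta\le\eta_0$ and $\beta+\ell^\theta\le\varepsilon_1$, then*
$$\mathrm{TV}(\mu_0Q^k,\pi_\eta)\le Ce^{-ck\eta}$$
*for every initial law $\mu_0$ and every $k$.*

*Proof.* See Appendix A.6. ∎

Define the iteration complexity with optimally tuned stepsize by
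$$K(\varepsilon):=\inf\Big\{k:\ \text{for some }\eta>0,\ \ \sup_{\mu_0}\mathcal W_1(\mu_0Q^k,\pi)\le\varepsilon\Big\}.$$

**Theorem 8 (Iteration complexity).** *Let $\varepsilon\le\varepsilon_0$, and read $0^{-p}$ as $\infty$.*

1. *If $1<p<2$, then*
$$c\min\big\{\delta^{-p},\varepsilon^{-\frac{p(2+p)}{2-p}}\big\}\le K(\varepsilon)\le C\varepsilon^{-\frac{p(2+p)}{2-p}}\log(1/\varepsilon).$$
2. *If $p=2$, then $c\min\{\delta^{-2},e^{c/\varepsilon}\}\le K(\varepsilon)\le e^{C/\varepsilon}$.*
3. *If $p>2$, then $K(\varepsilon)\ge c\,\delta^{-p}$.*

*In all three cases, $K(\varepsilon)\le C\delta^{-p}\varepsilon^{-C}$.*

*Proof.* See Appendix A.7. ∎

Thus the constant in [TWW+26, Corollary 20] must grow at least linearly in $\sup a$, even when the domain is fixed, $\inf a\asymp1$, and the spectral gap is bounded below. The proof also gives the lower bounds for one fixed initial law with $\chi^2(\mu_0\|\pi)\le C$, provided that the accuracy is attained again at infinitely many later iterations. That corollary has this property.

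### 2.3 The case of constant $U_0$ on an interval

In one dimension, the balance between the jumps and the flow can be solved explicitly.

**Theorem 9 (Leading term of the bias).** *Let $\mathcal C=[-1,1]$, $U_0\equiv0$ and $w(x)=|x|^pe^{-V(x)}$, where $V$ is Lipschitz.*

1. *If $p>2$, then, as $\eta\to0$, $\pi_\eta$ converges in $\mathcal W_1$ to the probability measure*
$$\pi_*(dx)\propto|x|^{1-2/p}\,\pi(dx).$$
2. *If $p=2$, then, uniformly over 1-Lipschitz functions $f$,*
$$\pi_\eta(f)-\pi(f)=\frac{4\operatorname{Cov}_\pi(f,\log|x|)}{\log(1/\eta)}+\mathcal O\Big(\frac1{\log^2(1/\eta)}\Big).$$

*Proof.* See Appendix A.8. ∎

For instance, RALMC applied to the density proportional to $x^4$ samples the density proportional to $|x|^{9/2}$ in the small stepsize limit. In the critical case, the theorem gives the exact constant in the exponent of Theorem 8.

**Corollary 10.** *Let $w(x)=x^2$ on $[-1,1]$ and $U_0\equiv0$. For $\varepsilon\le\varepsilon_0$,*
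$$c\,e^{1/(4\varepsilon)}\le K(\varepsilon)\le C\,e^{1/(4\varepsilon)}\log(1/\varepsilon).$$

*Proof.* See Appendix A.9. ∎

### 2.4 Comparison with PLMC

For $p\le2$, Theorem 8 bounds the complexity of RALMC independently of the barrier. PLMC, which is (1.1) with $U_0=U$, admits no such bound on the same class. The reason is that $\nabla U$ may reveal the relative weight of the two sides only at the bottom of the bottleneck.

**Proposition 11.** *Let $\mathcal C=[-1,1]$, $0<\delta\le1/4$ and*
$$w(x)=(|x|\vee\delta)^p\,\frac{3+\mathcal P_{\mathcal C}(x/\delta)}2 .$$
*This family satisfies the conditions on $w$ in Assumption 2, with $L$ independent of $\delta$. Start PLMC from the uniform law on $\{-1/2,1/2\}$. For every stepsize, $\mathcal W_1(\operatorname{Law}(x_k),\pi)\le\varepsilon_0$ implies $k\ge c\,\delta^{-2/3}$.*

*Proof.* See Appendix A.10. ∎

## 3 Conclusion

The barrier independent convergence of RALD survives discretization at polynomial cost for subquadratic bottlenecks and at exponential cost for quadratic ones. It fails for flatter bottlenecks.

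These are lower bounds for the scheme (1.1), not for the sampling problem. Replacing $w$ by $w\vee\varepsilon^p$ changes the target by $\mathcal O(\varepsilon^{p+1})$ in total variation, and restores polynomial complexity by the last bound in Theorem 8. Some modification is therefore necessary for polynomial complexity when $p\ge2$, and capping the scaling factor is sufficient.

We have not tracked the dependence on the dimension. We have also not treated bottlenecks that meet $\partial\mathcal C$, or references whose $C^2$ norm diverges as $\delta$ or $\varepsilon$ tends to zero.

## A Technical Proofs

### A.1 Preliminary estimates

The constant $\eta_0$ is decreased finitely many times below. Let $\mathcal L_0:=\Delta-\langle\nabla U_0,\nabla\rangle$. For $0<\gamma\le1$ and $s(x)\le1$, Taylor's formula gives
$$\mathbb E\phi(Y_x)-\phi(x)=\tfrac12s^2\mathcal L_0\phi(x)+\mathcal O\big(s^{2+\gamma}\|\phi\|_{C^{2,\gamma}(\mathbb R^d)}\big).\tag{A.1}$$
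If $\mu$ has defect $\tau$, then $|\mu(Q\phi-\phi)|\le2\tau\sup_{\mathcal C}|\phi|$.

Fix $r_0\in(0,1]$ small enough that:

- $\Gamma_{2r_0}\subset\operatorname{int}\mathcal C$;
- on $\Gamma_{2r_0}$, the signed distance to $\Gamma$ is $C^3$, and normal coordinates have Jacobian in $[1/2,2]$;
- $r_0|\mathcal L_0\rho|\le1$ on $\Gamma_{r_0}\setminus\Gamma$.

For $u\le r_0$, normal coordinates give $|\Gamma_u\cap\mathbb B(y,r)|\le Cur^{d-1}$ for all $y$ and $r$. Hence a Gaussian law with covariance $s^2I_d$ and any mean gives $\Gamma_u$ mass at most $Cu/s$. Projection does not affect landing in an interior set, so
$$Q(x,\Gamma_u)=\mathbb P(Y_x\in\Gamma_u)\le Cu/s(x).\tag{A.2}$$

We use two test functions throughout.

**A function with a corner on $\Gamma$.** Let $\chi$ be the odd function with $\chi'(t)=(1-|t|/r_0)_+^3$. Let $\zeta$ be the composition of $\chi$ with the signed distance, and put $\psi:=|\zeta|=\chi(\rho)$.

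The norms $\|\zeta\|_{C^{1,1}(\mathbb R^d)}$ and $\|\psi^2\|_{C^{2,1}(\mathbb R^d)}$ are finite. Off $\Gamma$, the function $\psi$ has bounded derivatives up to order three, and
$$\mathcal L_0\psi=\chi''(\rho)+\chi'(\rho)\mathcal L_0\rho\le-\frac2{r_0}\Big(1-\frac\rho{r_0}\Big)_+^2.\tag{A.3}$$
Since $\psi$ is constant off $\Gamma_{r_0}$, we have $\psi\circ\mathcal P_{\mathcal C}=\psi$.

**A bump away from $\Gamma$.** Fix a closed ball $\mathbb B(z,R)\subset\operatorname{int}\mathcal C\setminus\Gamma$, with $R\le1$ small enough that its $\pi$-mass is at most $1/2$. Fix a smooth function $0\le\varphi\le1$ supported in this ball, with $\varphi(z)=1$. Then $\varphi\circ\mathcal P_{\mathcal C}=\varphi$. On the ball, $a\asymp1$ and $\operatorname{Lip}(a)\le C$.

### A.2 Proof of Lemma 3

Note that $s\asymp\rho/n$ on $\{\rho\ge\ell\}$. For $i\ge1$, put $t_i:=\ell\,i^{2/(2+p)}$, so that $\Gamma_{t_i}=\{n\le i\}$.

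Suppose that $t_i\le r_0$ and $t_i<\rho(x)\le t_{i+1}$. Then $s(x)\asymp t_i/i\asymp t_{i+1}-t_i$. On the segment from $x$ to a nearest point of $\Gamma$, take the point at distance $t_i-t_i/(2i)$ from $\Gamma$. The ball of radius $t_i/(2i)$ around this point lies in $\Gamma_{t_i}$ and within distance $Cs(x)$ of $x$. Hence $Q(x,\Gamma_{t_i})\ge c$, and
$$c\,\mu(i<n\le i+1)\le\mu Q(n\le i)\le\mu(n\le i)+\tau .$$
By induction, $\mu(n\le i+1)\le C^i(M+\tau)$ whenever $t_i\le r_0$. On $\{\rho>r_0\}$ we have $n^2\ge c/\eta$. Therefore
$$\mu(e^{-\kappa n^2})\le(M+\tau)\sum_{i\ge0}C^ie^{-\kappa i^2}+e^{-c\kappa/\eta},$$
which proves (2.3).

Next, we claim that for $u\le\ell$ and all $x$,
$$Q(x,\Gamma_u)\le C\,\frac u\ell\,e^{-cn(x)^2}.\tag{A.4}$$
If $\rho(x)\le2\ell$, this follows from (A.2) and $s\ge c\ell$. Otherwise, the mean of $Y_x$ is at distance at least $\rho(x)/3$ from $\Gamma_u$. Splitting the Gaussian exponent into two halves then improves (A.2) by a factor $Ce^{-cn^2}$. Since $\ell/s\le Cn$, the claim follows after decreasing $c$. Together, (A.4) and (2.3) give the upper bound in (2.4).

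By that upper bound, there is a constant $\lambda\in(0,1)$ with $\mu Q(\Gamma_{\lambda\ell})\le(M+\tau')/2$. Thus
$$\mu(B\setminus\Gamma_{\lambda\ell})\ge(M-3\tau')/2.$$
For $x\in B\setminus\Gamma_{\lambda\ell}$ we have $s(x)\asymp\ell$, so the density of $Y_x$ is at least $c\ell^{-d}$ on $\mathbb B(x,3\ell)$. This ball meets $\Gamma_u\setminus\Gamma_{u/2}$ in a set of volume at least $cu\ell^{d-1}$. The lower bound in (2.4) follows.

Finally, the nonincreasing function $v^j\mathbf 1_{[0,\ell]}$ is a positive mixture of the indicators $\mathbf 1_{[0,u]}$ with $u\le\ell$. Integrating (2.4) over this mixture and using $\hat s\asymp v(\rho)$ gives (2.5). ∎

### A.3 Proof of Lemma 4

We bound the three terms of (2.6) in order.

**First term.** We have $\mathcal L_0(\psi^2)=2$ on $\Gamma$. By (A.1), there are constants $r_1,s_1\in(0,1]$ such that
$$Q\psi^2-\psi^2\ge s^2/4\qquad\text{when }\rho\le r_1\text{ and }s\le s_1.$$
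If $s(x)>s_1$, then $\psi(x)\le\rho(x)\le C\eta^{1/p}$, whereas (A.2) gives $Q\psi^2(x)\ge c$. If $\rho(x)>r_1$, then $s(x)^2\le C\eta$. Hence, everywhere,
$$Q\psi^2-\psi^2\ge c\hat s^2-C\eta .$$
Integrating against $\mu$ gives $\mu(\hat s^2)\le C\eta$.

**Second term.** For $s\le1$, the $C^{1,1}$ bound on $\zeta$ gives
$$Q\psi(x)=\mathbb E\big|\zeta(x)+s\langle\nabla\zeta(x),\xi\rangle\big|+\mathcal O(s^2).$$
The expectation is at least $\psi(x)$ by Jensen's inequality. On $B$ it is at least $\psi(x)+cs$, because there $|\zeta|\le\ell\le Cs$ and $\|\nabla\zeta\|\ge1/2$. Thus
$$Q\psi-\psi\ge c\hat s\mathbf 1_B-C\hat s^2 .$$
After increasing $C$, this also holds for $s>1$, since $\psi$ is bounded. Integration gives $\mu(\hat s\mathbf 1_B)\le C\eta$.

**Third term.** Since $\mathbb B(z,R)\subset\mathcal C$, we have $\langle y-\mathcal P_{\mathcal C}y,\mathcal P_{\mathcal C}y-z\rangle\ge R\operatorname{dist}(y,\mathcal C)$ for all $y$. For $g:=\|\cdot-z\|^2$, it follows that $g(\mathcal P_{\mathcal C}y)\le g(y)-2R\operatorname{dist}(y,\mathcal C)$. Using also that $g$ is bounded on $\mathcal C$ and that $s\le1$ off $B$, we get
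$$Qg(x)-g(x)\le C\hat s(x)^2-2R\,\mathbf 1_{\mathcal C\setminus B}(x)\,\mathbb E\operatorname{dist}(Y_x,\mathcal C).$$
Integration completes the proof of (2.6).

If $\delta\le\ell$, then (2.5) and (2.6) give
$$cI_1(M-3\tau')\le\mu(\hat s\mathbf 1_B)+\tau\le C\eta.$$
Since $\tau'\le2\eta$ and $I_1\le1$, this proves (2.7). ∎

### A.4 Proof of Proposition 5

We first show that every $\phi\in C^{2,\theta}(\mathcal C)$ with zero normal derivative on $\partial\mathcal C$ satisfies
$$\int_{\mathcal C\setminus B}\big|Q\phi-\phi-\tfrac12s^2\mathcal L_0\phi\big|\,d\mu\le C\eta\ell^\theta\|\phi\|_{C^{2,\theta}}.\tag{A.5}$$
Normalize $\|\phi\|_{C^{2,\theta}}=1$, and extend $\phi$ to $\mathbb R^d$ with norm at most $C$. The vector $y-\mathcal P_{\mathcal C}y$ is normal at $\mathcal P_{\mathcal C}y$, so
$$|\phi(\mathcal P_{\mathcal C}y)-\phi(y)|\le C\operatorname{dist}(y,\mathcal C)^2.$$
Let $x\notin B$, $o:=\operatorname{dist}(Y_x,\mathcal C)$ and $m:=\theta/(1-\theta)$. Split according to whether $o\le\ell^\theta$. Since $o\le\|Y_x-x\|$ and $s\le C\ell$,
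$$\mathbb Eo^2\le\ell^\theta\,\mathbb Eo+\ell^{-\theta m}\,\mathbb E\|Y_x-x\|^{2+m}\le C\ell^\theta(\mathbb Eo+s^2).$$
Now (A.5) follows from (A.1) and (2.6).

Let $f$ be 1-Lipschitz with $\pi(f)=0$. The function $f/a=fwe^{U_0}$ has Lipschitz norm at most $C$, and its integral against $e^{-U_0}dx$ is zero. By Schauder theory and the Fredholm alternative [GT01, Section 6.7], the Neumann problem $\mathcal L_0\phi=f/a$ has a solution with $\int\phi\,dx=0$ and
$$\|\phi\|_{C^{2,\theta}}\le C\big(\|\phi\|_\infty+\|f/a\|_{C^{0,\theta}}\big).$$
The energy estimate gives $\|\phi\|_{L^2}\le C$. Interpolating $\|\phi\|_\infty$ between the $L^2$ and $C^{2,\theta}$ norms, we get $\|\phi\|_{C^{2,\theta}}\le C$.

For this $\phi$, we have $\frac12s^2\mathcal L_0\phi=\eta f$. On $B$ we use the crude bound $|Q\phi-\phi-\eta f|\le C\hat s^2$. By (2.5) and (2.7),
$$\mu(\hat s^2\mathbf 1_B)\le C\eta\beta+\tau,$$
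and this is trivial if $B=\emptyset$. Combining these bounds with (A.5),
$$\eta|\mu(f)|\le C(\tau+\eta\ell^\theta+\eta\beta).$$
Taking the supremum over $f$ finishes the proof. ∎

### A.5 Proof of Theorem 6

The upper bound follows from Proposition 5 with $\tau=0$, together with (2.2).

For the lower bound, let $\delta^p\le\eta\le\eta_0$, so that $u_*=\eta^{1/p}$. Take $\mu=\pi_\eta$ and $\tau'=\eta^2$. Since $b_p(\eta)\le1$, we may assume that $\mathcal W_1(\pi_\eta,\pi)$ is below any prescribed constant. Testing with a Lipschitz bump then gives
$$\pi_\eta(r_0/4\le\rho\le r_0/2)\ge c.\tag{A.6}$$

**Step 1: the layer carries enough mass.** For $x\notin B$, compare $\psi(Y_x)$ with the second order Taylor polynomial of $\psi$ at $x$. The difference is $\mathcal O(\|Y_x-x\|^3)$ when $\|Y_x-x\|<\rho(x)$, and is $\mathcal O(\|Y_x-x\|+\|Y_x-x\|^2)$ otherwise. Since $\rho/s\asymp n$, its expectation is $\mathcal O(s^3+se^{-cn^2})$. By (2.3), (2.6) and $s\le C\ell$,
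$$\int_{\mathcal C\setminus B}\big|Q\psi-\psi-\tfrac12s^2\mathcal L_0\psi\big|\,d\pi_\eta\le C\ell\eta+C\ell(M+\eta^2).\tag{A.7}$$
By (A.3) and (A.6),
$$\int_{\mathcal C\setminus B}\tfrac12s^2\mathcal L_0\psi\,d\pi_\eta\le-c\eta.$$
On $B$ we have $Q\psi-\psi\le C\hat s$. Stationarity, (2.5) and $\ell\le I_1$ now give
$$c\eta\le C\ell\eta+CI_1(M+\eta^2).$$
Since $I_1\le1$, this yields $M-3\eta^2\ge c\eta/I_1$ for small $\eta$.

**Step 2: long jumps are frequent.** Let $E:=\Gamma_{u_*}\setminus\Gamma_{u_*/2}$. On $E$ we have $s\asymp1$, and (2.1) gives $\ell I_2\asymp u_*$. By (2.4) and Step 1,
$$\pi_\eta(E)\ge\frac{c\,\eta u_*}{\ell I_1}\ge c\eta\beta .$$

**Step 3: long jumps create bias.** Let $f:=a\mathcal L_0\varphi$. Then $\|f\|_\infty+\operatorname{Lip}(f)\le C$, and integration by parts gives $\pi(f)=0$.

On $\mathbb B(z,R)$, formula (A.1) gives $Q\varphi-\varphi=\eta f+\mathcal O(\eta^{3/2})$. Off this ball, $\varphi=f=0$ and $Q\varphi\ge0$. On $E$, which is disjoint from the ball, $s\asymp1$ implies $Q\varphi\ge c$. Hence
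$$Q\varphi-\varphi\ge\eta f-C\eta^{3/2}+c\mathbf 1_E .$$
Integrating against $\pi_\eta$, we get
$$\pi(f)-\pi_\eta(f)\ge c\beta-C\sqrt\eta.$$
Since $\beta\asymp b_p(\eta)\ge\eta^{1/3}$ for small $\eta$, the lower bound follows.

**Large stepsizes.** If $\eta>\eta_0$, then $s\ge c$ everywhere. Thus $\mathbb P(Y_x\notin\mathcal C)\ge c$ for all $x$, and $\pi_\eta(\partial\mathcal C)\ge c$. The density of $\pi$ is at most $C$. Testing with $(t-\operatorname{dist}(\cdot,\partial\mathcal C))_+$ gives $\mathcal W_1(\pi_\eta,\pi)\ge ct-Ct^2$, and we take $t$ to be a small constant. ∎

### A.6 Proof of Lemma 7

We use [LM10, Theorem 2.1], in the following form. Consider an Euler scheme on $\mathbb R^d$ with bounded drift and with a bounded, uniformly elliptic, Hölder continuous diffusion matrix. Its $m$-step density satisfies, for $t=m\eta\le1$,
$$C^{-1}t^{-d/2}e^{-C\|x-y\|^2/t}\le q_m(x,y)\le Ct^{-d/2}e^{-c\|x-y\|^2/t},$$
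where the constants depend only on $d$ and the coefficient bounds. A general $\eta\le1$ reduces to the stepsize $1/\lceil1/\eta\rceil$ by multiplying the drift and the diffusion matrix by a factor in $[1,2]$.

Apply this result to the coefficients of (1.1) composed with the projection onto $\mathbb B(z,R)$. When both chains are killed on leaving this ball, the resulting scheme coincides with RALMC.

Let $r\le R/2$ and $S:=\mathbb B(z,r)$. Take $x,y\in S$ and $r^2\le m\eta\le4r^2$. By the strong Markov property at the exit time, the killed density is at least
$$q_m(x,y)-\sup_{1\le i<m,\ x'\notin\mathbb B(z,R)}q_i(x',y)\ge cr^{-d}-CR^{-d}.$$
Fix $r$ so that the right side is at least $1$, and assume $\eta\le r^2$. With $m_0:=\lceil r^2/\eta\rceil$, we obtain $Q^m(x,\cdot)\ge\operatorname{Leb}|_S$ for $x\in S$ and $m_0\le m\le2m_0$.

Let $T\ge1$ and $N:=\lceil T/\eta\rceil$. Every integer in $[N,2N]$ is a sum of at most $4T/r^2$ integers from $[m_0,2m_0]$. Consequently,
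$$Q^m(x,\cdot)\ge c_T\operatorname{Leb}|_S,\qquad x\in S,\quad N\le m\le2N.\tag{A.8}$$

Now let $x$ be any state. The measure $\mu:=N^{-1}\sum_{j<N}Q^j(x,\cdot)$ has defect $\eta/T$, so Proposition 5 gives
$$\mathcal W_1(\mu,\pi)\le C(\varepsilon_1+1/T).$$
Fix $T$ large and $\varepsilon_1$ small. Testing with $(r-\|\cdot-z\|)_+$ gives $\mu(S)\ge c$, so $Q^j(x,S)\ge c$ for some $j<N$. By (A.8) with $m=2N-j$, we get $Q^{2N}(x,\cdot)\ge c\operatorname{Leb}|_S$ for every $x$. Doeblin's theorem concludes the proof. ∎

### A.7 Proof of Theorem 8

**Lower bounds.** Suppose that $(k,\eta)$ attains accuracy $\varepsilon\le\varepsilon_0$ from every initial law. Taking $\mu_0=\pi_\eta$ shows that $\mathcal W_1(\pi_\eta,\pi)\le\varepsilon$. By Theorem 6, $\eta\le\eta_0$, and
$$\eta<\delta^p\qquad\text{or}\qquad b_p(\eta)\le C\varepsilon .\tag{A.9}$$
For $p>2$, the second alternative is impossible when $\varepsilon_0$ is small.

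We have $Q\varphi\ge\varphi-C\eta$ everywhere, by (A.1) on $\mathbb B(z,R)$ and by positivity elsewhere. Starting from $z$, we obtain
$$\tfrac12-Ck\eta\le Q^k\varphi(z)-\pi(\varphi)\le C\varepsilon.$$
Hence
$$k\ge c/\eta.\tag{A.10}$$
Together, (A.9) and (A.10) give the three lower bounds.

For the remark following the theorem, let $\mu_0$ be uniform on $\{\varphi\ge3/4\}$. The same argument gives (A.10). Accuracy at infinitely many iterations gives $\mathcal W_1(\pi_\eta,\pi)\le\varepsilon$, and hence (A.9).

**Upper bounds.** Suppose that $\beta+\ell^\theta$ is at most a sufficiently small multiple of $\varepsilon$. By Proposition 5 and Lemma 7,
$$K(\varepsilon)\le C\eta^{-1}\log(1/\varepsilon).$$
By (2.2), this condition holds for $p\le2$ if $b_p(\eta)=c\varepsilon$ with $c$ small. For every $p$ and every $\delta>0$, it also holds if $\eta=\delta^p(c\varepsilon)^{2(2+p)}$. ∎

### A.8 Proof of Theorem 9

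Adding a constant to $V$ only rescales $\eta$, which affects neither statement. We therefore assume $V(0)=0$. Here $\theta=1/2$, $B=[-\ell,\ell]$, $M=\pi_\eta(B)$ and $Z:=\int w\,dx$. Define
$$F(r):=\frac1{2\eta}\int_B\mathbb P(s(x)|\xi|>r)\,\pi_\eta(dx),\qquad H(y):=\int_0^{|y|}F(r)\,dr .$$

**Step 1: $\pi_\eta$ is close to $wH\,dy$.** For a Lipschitz function $f$ and $x\in\mathbb R$, let
$$\phi(x):=\int_{-1}^1\mathbf 1_{\{xy>0\}}\,(|x|\wedge|y|)\,f(y)w(y)\,dy .$$
Then $\phi\circ\mathcal P_{\mathcal C}=\phi$, $\phi(0)=0$ and $\phi'(\pm1)=0$. On $(-1,1)\setminus\{0\}$ we have $\phi''=-fw$, and the jump of $\phi'$ at zero is $Z\pi(f)$. By the symmetry of $\xi$,
$$\int_B\mathbb E\phi(s(x)\xi)\,\pi_\eta(dx)=\eta\int fwH\,dy .\tag{A.11}$$

Suppose first that $f$ is 1-Lipschitz with $\pi(f)=0$. Then $\phi\in C^{2,1}([-1,1])$, so (A.5) applies. Moreover, $\phi'$ is bounded and Lipschitz on $\mathbb R$, which gives
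$$|\phi(x+t)-\phi(x)-\phi(t)|\le C|x|(|t|\wedge1).$$
Hence $Q\phi-\phi=\mathbb E\phi(s\xi)+\mathcal O(\ell\hat s)$ on $B$. By (2.6) and (2.7), we have $\pi_\eta(\hat s\mathbf 1_B)\le C\eta$ and $M\le C\eta/\ell\le C\ell$. Stationarity and (A.11) therefore yield
$$\pi_\eta(f)=\int fwH\,dy+\mathcal O(\ell^{1/2}).\tag{A.12}$$

Now take $f=1$. The function $\phi-Z\psi/2$ belongs to $C^{2,1}([-1,1])$ and satisfies the Neumann condition. Off $B$, apply (A.5) to this function and (A.7) to $\psi$. On $B$, the Lipschitz bound on $\phi$ gives $Q\phi-\phi=\mathbb E\phi(s\xi)+\mathcal O(\ell)$. Using (2.7), we obtain
$$1=\int wH\,dy+\mathcal O(\ell^{1/2}+\ell/I_1).\tag{A.13}$$
By (2.1), $\ell/I_1\asymp\ell^{1-2/p}$ for $p>2$, and $\ell/I_1\asymp\beta$ for $p=2$.

**Step 2: the tail of the jumps.** On $(-1,1)$, the law $\pi_\eta$ has density
$$q(y)=\int\frac1{\sqrt{2\pi}\,s(x)}\,e^{-(y-x)^2/(2s(x)^2)}\,\pi_\eta(dx).$$
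Let $|y|\le\ell$. As in the proof of (A.4), the integrand and $\ell$ times its $y$-derivative are bounded by $C\ell^{-1}e^{-cn(x)^2}$. By (2.3), (2.7) and (2.1),
$$q+\ell|q'|\le\frac{C\eta}{\ell I_1}\le C\beta\eta^{1-1/p}\qquad\text{on }B.$$

The event $s(x)|\xi|>r$ can be written as
$$|x|e^{-V(x)/p}<u,\qquad u:=(2\eta\xi^2/r^2)^{1/p}.$$
The set of such $x$ is contained in $[-Cu,Cu]$. If $Cu\le\ell$, it also lies between the two intervals $\{|x|<u(1\pm C'u)\}$. In either case, its intersection with $B$ has $\pi_\eta$-mass
$$2q(0)u+\mathcal O\big(\beta\eta^{1-1/p}\,u\min\{1,u/\ell\}\big).$$
Average over $\xi$ and use $\eta^{1/p}/\ell=\ell^{2/p}$. For all $r>0$, we get
$$F(r)=A\,r^{-2/p}+\mathcal O\big(\beta r^{-2/p}\min\{1,(\ell/r)^{2/p}\}\big),\tag{A.14}$$
where $A:=q(0)\eta^{1/p-1}\mathbb E[(2\xi^2)^{1/p}]$ satisfies $0\le A\le C\beta$.

**Step 3: the case $p>2$.** The function $r^{-2/p}$ is integrable at zero. By dominated convergence in (A.14), uniformly in $y$,
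$$H(y)=A'|y|^{1-2/p}+o(1),\qquad A':=\frac A{1-2/p}.$$
Then (A.13) gives $A'\int w|y|^{1-2/p}dy\to1$. By (A.12), $\pi_\eta(f)\to\pi_*(f)$ uniformly over 1-Lipschitz $f$ with $\pi(f)=0$. This proves the first statement.

**Step 4: the case $p=2$.** By (2.7), $F\le M/(2\eta)\le C/I_1$, so $\int_0^\ell F\le C\beta$. Together with (A.14), this gives
$$H(y)=A\log_+(|y|/\ell)+\mathcal O(\beta).$$
By (A.13), $1=AZ\log(1/\ell)+\mathcal O(\beta)$. Since $\ell=\eta^{1/4}$,
$$AZ=\frac4{\log(1/\eta)}+\mathcal O\Big(\frac1{\log^2(1/\eta)}\Big).$$
Integrating (A.14) from $|y|$ to $1$ also gives
$$H(y)-H(1)=A\log|y|+\mathcal O(\beta\ell/|y|).$$
In (A.12) we have $\int fw\,dy=0$, so the constant $H(1)$ drops out. Therefore
$$\pi_\eta(f)=AZ\,\pi(f\log|x|)+\mathcal O(\ell^{1/2}),$$
which proves the second statement. ∎

### A.9 Proof of Corollary 10

We first maximize $\operatorname{Cov}_\pi(f,\log|x|)$ over 1-Lipschitz $f$. By symmetry we may assume that $f(x)=g(|x|)$. Both $t-g(t)$ and $\log t$ are nondecreasing, so their covariance is nonnegative. The maximum is therefore attained at $f=|x|$. Since $|x|$ has density $3t^2$ on $[0,1]$, it equals
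$$-\tfrac3{16}+\tfrac34\cdot\tfrac13=\tfrac1{16}.$$
Theorem 9 now gives, as $\eta\to0$,
$$\mathcal W_1(\pi_\eta,\pi)^{-1}=4\log(1/\eta)+\mathcal O(1).$$

By Theorem 6, small bias requires small $\eta$. Thus bias at most $\varepsilon$ forces $\log(1/\eta)\ge1/(4\varepsilon)-C$, and (A.10) gives the lower bound.

Conversely, if $\log(1/\eta)=1/(4\varepsilon)+C$ with $C$ large, then the bias is at most $\varepsilon/(1+\varepsilon)\le\varepsilon-\varepsilon^2/2$. By Lemma 7, the remaining error is at most $\varepsilon^2/2$ after $C\eta^{-1}\log(1/\varepsilon)$ iterations. ∎

### A.10 Proof of Proposition 11

The conditions on $w$ hold with $L=2p+1$. Let $\sigma$ be the first iteration at which $|x_k|\le\delta$.

For $|x|>\delta$, the gradient $U'(x)=-p/x$ is odd. Hence the law of $x_k$ on $\{\sigma>k\}$ is symmetric, and $|\mathbb Ex_k|\le\mathbb P(\sigma\le k)$. On the other hand, $\int x\,d\pi\ge c$. Accuracy $\varepsilon_0$ therefore requires $\mathbb P(\sigma\le k)\ge c$.

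Each step lands in $[-\delta,\delta]$ with probability at most $C\delta/\sqrt\eta$, so
$$\mathbb P(\sigma\le k)\le Ck\delta/\sqrt\eta.$$
The drift is bounded by $4p$ on $\{1/4<|x|<3/4\}$. If $k\eta\le1/(32p)$, leaving this set within $k$ steps requires the accumulated noise to reach $1/8$ in absolute value. Doob's inequality then gives $\mathbb P(\sigma\le k)\le Ck\eta$, and this bound is trivial for larger $k\eta$. Consequently,
$$c\le Ck\min\{\delta/\sqrt\eta,\ \eta\}\le Ck\delta^{2/3}.$$
This gives $k\ge c\,\delta^{-2/3}$. ∎
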